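# First-Order Convex Fitting by a Direct Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Given points $\boldsymbol{x}_1,\dots,\boldsymbol{x}_T$ and slopes $\boldsymbol{p}_1,\dots,\boldsymbol{p}_T$ in $\mathbb{R}^d$, the *first-order convex fitting* (FCF) problem asks for a convex function having $\boldsymbol{p}_i$ as a subgradient at $\boldsymbol{x}_i$ for every $i$. Dawkins, Han, and Xu (2022) proved that such a function exists, and can be built efficiently, exactly when no permutation of the slopes increases $\sum_i \boldsymbol{x}_i\cdot\boldsymbol{p}_i$. Their proof and the shorter classical proof by longest walks both pass through the cycles of an auxiliary graph.

We show that this passage is unnecessary. The theorem follows from an induction on $T$ that merges two columns of a matrix and takes a minimum of the resulting solutions. It needs no graph, walk, cycle, duality theorem or limit. The same merging step gives an algorithm that tests the condition and constructs the function in $O(dT^2+T^3)$ arithmetic operations.

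## 1 Introduction

Convex fitting arises when a seller tries to explain a record of purchases. Suppose a buyer with a concave value function $v$ responds to prices $\boldsymbol{p}$ by choosing a bundle that maximizes $v(\boldsymbol{x})-\boldsymbol{p}\cdot\boldsymbol{x}$. Each purchase then reveals a supergradient of $v$, but no value of $v$. After a change of sign, explaining the record means finding a convex function with prescribed subgradients.

Dawkins, Han, and Xu (2022) characterize the records that can be explained by a condition they call *permutation stability*. The condition uses each observation exactly once. The usual proofs work with flows or walks, which may use an observation many times, and so they need a decomposition argument to get back to the hypothesis. This suggests a question.

> Can the theorem be proved directly from permutation stability, without ever decomposing anything into cycles?

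### 1.1 Our Results and Techniques

We give such a proof. As usual, the fitted function is a maximum of $T$ affine functions with the prescribed slopes, and the task is to choose their intercepts. Tie the last affine function to the $k$-th, so that the two agree at $\boldsymbol{x}_T$, and treat their maximum as a single function. This leaves a stable instance of size $T-1$. Solve it for each $k<T$, and take the coordinatewise minimum of the suitably normalized intercepts. That minimum solves the original instance.

We then use the merging step to construct the function and verify stability without a linear programming or matching routine. Appendix A derives the strictly convex version from the same lemma.

### 1.2 Related Work

The proof of Dawkins, Han, and Xu (2022) applies Farkas' lemma to the inequalities for the intercepts, reads a dual solution as a flow, and decomposes the flow into cycles. The simplest earlier proof we know is the finite case of the construction of Rockafellar (1966), which takes the intercepts from longest walks. Versions of it appear in mechanism design (Rochet 1987) and in fair division (Halpern and Shah 2019). Dupré la Tour and Suzuki (2026, Section 3) give a concise recent account. The finite fitting problem was also studied by Lambert et al. (2004), and its economic form by Brown and Calsamiglia (2007).

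Another relevant literature concerns the assignment problem. The statement of our Lemma 1 is classical: it is a form of the duality theorem of Egerváry (1931), whose proof relies on Kőnig's matching theorem. See Brezis (2018) for an elementary treatment in the language of optimal transport.

Several of our ingredients are also known. Fitting by an envelope of affine functions goes back to Afriat (1967). Closure of the solutions under coordinatewise minimum is the lattice property of Shapley and Shubik (1971). Fostel, Scarf, and Todd (2004) prove Afriat's theorem by induction, starting from a condition on cycles and using free multipliers on the slopes, which FCF does not allow. Our Algorithm 1 is a case of Fourier–Motzkin elimination (see Schrijver 1986). What we offer as new, to our knowledge, is the inductive step that merges one pair of columns at a time and recombines the solutions by a minimum.

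## 2 The Convex Fitting Problem

Write $[T]=\{1,\dots,T\}$. For a convex function $f:\mathbb{R}^d\to\mathbb{R}$, the notation $\boldsymbol{p}\in\partial f(\boldsymbol{x})$ means that $f(\boldsymbol{y})\ge f(\boldsymbol{x})+\boldsymbol{p}\cdot(\boldsymbol{y}-\boldsymbol{x})$ for all $\boldsymbol{y}$.

**Problem (FCF).** *Given $\{\boldsymbol{x}_i\}_{i\in[T]}$ and $\{\boldsymbol{p}_i\}_{i\in[T]}$ in $\mathbb{R}^d$, find a convex $f$ that* fits *them, meaning that $\boldsymbol{p}_i\in\partial f(\boldsymbol{x}_i)$ for every $i$, or report that none exists.*

Everything below holds equally on any convex domain containing the points. Existence statements concern arbitrary real data, and statements about polynomial time concern rational data.

## 3 A Direct Proof of the Characterization of FCF

**Definition 1 (Permutation Stability).** A *permutation sum* of a real $T\times T$ matrix $A=(a_{ij})$ is a sum $\sum_i a_{i\sigma(i)}$, where $\sigma$ is a permutation of $[T]$. The matrix is *stable* if no permutation sum exceeds the trace $\operatorname{tr}A$. Two sequences $\{\boldsymbol{x}_i\}_{i\in[T]}$ and $\{\boldsymbol{p}_i\}_{i\in[T]}$ are *permutation stable* if the matrix $a_{ij}=\boldsymbol{x}_i\cdot\boldsymbol{p}_j$ is stable.

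**Theorem 1 (Dawkins, Han, and Xu 2022).** *Let $T\ge1$. Sequences $\{\boldsymbol{x}_i\}_{i\in[T]}$ and $\{\boldsymbol{p}_i\}_{i\in[T]}$ in $\mathbb{R}^d$ admit a convex fit if and only if they are permutation stable. In that case a fit can be constructed in polynomial time.*

Two remarks explain in what sense the proof below is simpler.

First, the longest-walk proof has four steps. It forms a directed graph with weights $a_{ij}-a_{ii}$. It turns each simple cycle into a permutation to show that its weight is nonpositive. It cuts cycles out of arbitrary walks to show that longest walks exist. It then extends a longest walk by one edge. Our proof introduces none of these objects and needs no intermediate condition such as cyclical monotonicity. All it uses about a permutation sum is that it takes one entry from each row and each column.

Second, the saving is in concepts rather than in lines. Written tersely, either argument fits in a paragraph. The longest-walk proof also gives an explicit formula and extends to infinite data, neither of which Theorem 1 requires.

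### 3.1 Proof of Theorem 1

Let $a_{ij}=\boldsymbol{x}_i\cdot\boldsymbol{p}_j$, and consider the following inequalities in unknown intercepts $b_1,\dots,b_T$:

$$a_{ij}+b_j\le a_{ii}+b_i\qquad\text{for all } i,j\in[T].\tag{1}$$

If $f$ is a fit, then $b_j=f(\boldsymbol{x}_j)-\boldsymbol{p}_j\cdot\boldsymbol{x}_j$ solves (1), by the definition of a subgradient. Conversely, if $b$ solves (1), then the maximum in the convex function

$$f(\boldsymbol{x})=\max_{j\in[T]}\,(\boldsymbol{p}_j\cdot\boldsymbol{x}+b_j)\tag{2}$$

is attained at $\boldsymbol{x}_i$ by $j=i$. Hence $f(\boldsymbol{x})\ge\boldsymbol{p}_i\cdot\boldsymbol{x}+b_i=f(\boldsymbol{x}_i)+\boldsymbol{p}_i\cdot(\boldsymbol{x}-\boldsymbol{x}_i)$, and $f$ is a fit. The characterization therefore reduces to the following lemma.

**Lemma 1.** *A real square matrix $A$ is stable if and only if (1) has a solution.*

**Proof of Necessity.** Put $j=\sigma(i)$ in (1) and sum over $i$. The intercepts cancel, leaving $\sum_i a_{i\sigma(i)}\le\operatorname{tr}A$.

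**Proof of Sufficiency.** We use induction on $T$, the case $T=1$ being trivial. Subtracting a constant from a column shifts all permutation sums equally and can be absorbed in that column's intercept. So we may assume that the last row of $A$ is zero.

*Merge.* For $k<T$, form $A^k$ by replacing column $k$ with the entrywise maximum of columns $k$ and $T$, and then deleting the last row and column. Every permutation sum of $A^k$ is a permutation sum of $A$: it takes an entry from just one of the two merged columns, and the zero row can take the other column. Thus

$$\text{every permutation sum of }A^k\ \le\ \operatorname{tr}A\ \le\ \operatorname{tr}A^k .$$

So $A^k$ is stable. The identity permutation gives $\operatorname{tr}A^k=\operatorname{tr}A$, so the merge did not change $a_{kk}$.

*Take the minimum.* By induction, (1) has a solution $b^k$ for $A^k$. Add a constant to all its coordinates so that $b^k_k=0$, and set $b^k_T=0$. Since the two merged columns now have the same intercept,

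$$a_{ij}+b^k_j\le a_{ii}+b^k_i\qquad\text{for all } i<T,\ j\le T.$$

Minimizing both sides over $k$ shows that $b_j=\min_{k<T}b^k_j$ satisfies (1) in every row $i<T$. It also satisfies (1) in the zero row, because $b_j\le b^j_j=0=b_T$ for all $j<T$. $\square$

It remains to construct the fit efficiently. System (1) has $T$ unknowns and $T^2$ inequalities, and a solution of a feasible rational system of linear inequalities can be found in polynomial time (Khachiyan 1979). Substituting it in (2) completes the proof of Theorem 1. This last step is the one Dawkins, Han, and Xu use. The next subsection gives an alternative that cites nothing.

### 3.2 Efficient Construction and Verification

The induction above considers $T-1$ smaller matrices. Once Lemma 1 is known, a single one suffices, because we can merge the last column into all the others at once.

**Algorithm 1:** $\mathrm{Intercepts}(A)$, for a $T\times T$ matrix $A$

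1. If $T=1$, return $b_1=0$.
2. Set $\bar a_{ij}=a_{ij}-a_{Tj}$ for all $i,j\le T$.
3. Set $a'_{ij}=\max(\bar a_{ij},\bar a_{iT})$ for all $i,j<T$.
4. Compute $(\beta_1,\dots,\beta_{T-1})=\mathrm{Intercepts}(A')$, and set $\beta_T=\max_{j<T}\beta_j$.
5. Return $b_j=\beta_j-a_{Tj}$ for all $j\le T$.

**Proposition 1.** *The output of Algorithm 1 solves (1) if and only if $A$ is stable. Consequently, one can test permutation stability, and construct a fit when it holds, with $O(dT^2+T^3)$ arithmetic operations and comparisons. On rational data this takes polynomial time.*

*Proof.* If the output solves (1), then $A$ is stable by Lemma 1. For the converse we use induction on $T$, the case $T=1$ again being trivial.

If $A$ is stable, so is $\bar A$, and Lemma 1 gives a solution $u$ of (1) for $\bar A$. The last row of $\bar A$ is zero, so $u_j\le u_T$ for all $j$. Hence

$$a'_{ij}+u_j\le\max(\bar a_{ij}+u_j,\ \bar a_{iT}+u_T)\le\bar a_{ii}+u_i\qquad\text{for all } i,j<T.$$

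Taking $j=i$ shows that $a'_{ii}=\bar a_{ii}$. Thus (1) is solvable for $A'$, and $A'$ is stable. By induction, the recursive call returns numbers satisfying

$$\max(\bar a_{ij},\bar a_{iT})+\beta_j\le\bar a_{ii}+\beta_i\qquad\text{for all } i,j<T.$$

This contains inequality $(i,j)$ of (1) for $\bar A$. Choosing $j$ with $\beta_j=\beta_T$ gives inequality $(i,T)$. The inequalities of the last row hold by the definition of $\beta_T$. So $\beta$ solves (1) for $\bar A$, and $b$ solves it for $A$.

Forming $A$ takes $O(dT^2)$ operations. Each of the $T$ levels of recursion takes $O(T^2)$, as does checking the output against (1). For rational data, clear denominators so that $A$ has integer entries of absolute value at most $M$. The input at recursion depth $s$ has entries of absolute value at most $2^sM$, so every intercept has absolute value at most $\sum_{s<T}2^sM\le 2^TM$. All numbers are therefore integers of polynomial length. $\square$

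## References

Afriat, S. N. 1967. The construction of utility functions from expenditure data. *International Economic Review*, 8(1): 67–77.

Brezis, H. 2018. Remarks on the Monge–Kantorovich problem in the discrete setting. *Comptes Rendus Mathématique*, 356(2): 207–213.

Brown, D. J.; and Calsamiglia, C. 2007. The nonparametric approach to applied welfare analysis. *Economic Theory*, 31(1): 183–188.

Dawkins, Q.; Han, M.; and Xu, H. 2022. First-order convex fitting and its application to economics and optimization. In *Proceedings of the AAAI Conference on Artificial Intelligence*, volume 36.

Dupré la Tour, M.; and Suzuki, M. 2026. Subquadratic subsidies for nonnegative or nonpositive valuations. arXiv:2609.08272.

Egerváry, J. 1931. Matrixok kombinatorius tulajdonságairól. *Matematikai és Fizikai Lapok*, 38: 16–28.

Fostel, A.; Scarf, H. E.; and Todd, M. J. 2004. Two new proofs of Afriat's theorem. *Economic Theory*, 24(1): 211–219.

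Halpern, D.; and Shah, N. 2019. Fair division with subsidy. In *International Symposium on Algorithmic Game Theory*, 374–389. Springer.

Khachiyan, L. G. 1979. A polynomial algorithm in linear programming. *Soviet Mathematics Doklady*, 20: 191–194.

Lambert, D.; Crouzeix, J.-P.; Nguyen, V. H.; and Strodiot, J.-J. 2004. Finite convex integration. *Journal of Convex Analysis*, 11(1): 131–146.

Rochet, J.-C. 1987. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 16(2): 191–200.

Rockafellar, R. T. 1966. Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics*, 17(3): 497–510.

Schrijver, A. 1986. *Theory of Linear and Integer Programming*. Wiley.

Shapley, L. S.; and Shubik, M. 1971. The assignment game I: The core. *International Journal of Game Theory*, 1(1): 111–130.

## A Fitting with Strictly Convex Functions

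Call the sequences *strictly permutation stable* if $\sum_i a_{i\sigma(i)}<\operatorname{tr}A$ for every permutation $\sigma$ other than the identity, where $a_{ij}=\boldsymbol{x}_i\cdot\boldsymbol{p}_j$. Dawkins, Han, and Xu also state a strict version of Theorem 1. We make explicit that it needs distinct points, since repeating an observation preserves any fit but destroys strict stability.

**Theorem A.1.** *The sequences are strictly permutation stable if and only if the points $\boldsymbol{x}_i$ are distinct and some strictly convex $f$ is differentiable at every $\boldsymbol{x}_i$ with $\nabla f(\boldsymbol{x}_i)=\boldsymbol{p}_i$. In that case such an $f$ can be constructed in polynomial time.*

*Proof.* Suppose the points are distinct and $f$ is such a function. By strict convexity, the intercepts $b_j=f(\boldsymbol{x}_j)-\boldsymbol{p}_j\cdot\boldsymbol{x}_j$ satisfy (1) strictly whenever $i\ne j$. Summing with $j=\sigma(i)$ gives strict stability.

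Conversely, assume strict stability. The points are distinct, since transposing the indices of two equal points would give a permutation sum equal to the trace. Choose $\gamma>0$ such that $\operatorname{tr}A-\sum_i a_{i\sigma(i)}\ge\gamma$ for every $\sigma$ other than the identity. For rational data, the reciprocal of a common denominator of the $a_{ij}$ will do. Put

$$R=\max_{i,j}|\boldsymbol{x}_i\cdot\boldsymbol{x}_j|,\qquad \varepsilon=\frac{\gamma}{T(2R+1)},\qquad \boldsymbol{q}_j=\boldsymbol{p}_j-\varepsilon\boldsymbol{x}_j .$$

Take the matrix $(\boldsymbol{x}_i\cdot\boldsymbol{q}_j)$ and subtract $\varepsilon$ from each diagonal entry. Relative to $A$, the gap between the trace and any permutation sum changes by at most $\varepsilon T(2R+1)=\gamma$, so the new matrix is stable. Algorithm 1 then yields intercepts with

$$\boldsymbol{q}_j\cdot\boldsymbol{x}_i+b_j\le\boldsymbol{q}_i\cdot\boldsymbol{x}_i+b_i-\varepsilon\qquad\text{for all } j\ne i.$$

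The function

$$f(\boldsymbol{x})=\max_{j\in[T]}\,(\boldsymbol{q}_j\cdot\boldsymbol{x}+b_j)+\frac{\varepsilon}{2}\|\boldsymbol{x}\|_2^2$$

is strictly convex. Near $\boldsymbol{x}_i$ the maximum is attained only by $j=i$, so $\nabla f(\boldsymbol{x}_i)=\boldsymbol{q}_i+\varepsilon\boldsymbol{x}_i=\boldsymbol{p}_i$. $\square$
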